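# The Least Bias of a Bona Fide Density Estimator for Length Biased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be drawn from the length biased density $g(x)=xf(x)/\mu$. Chaubey and Li[7] sought an estimator of $f$ that is nonnegative, integrates to one and has little bias near the origin. We determine how far this aim can be met. Consider a Hölder ball of smoothness $s$, restricted to densities that have bounded mean and are bounded away from zero on $[0,1]$. With no restriction on variance, the least worst-case bias in the supremum norm has exact order $n^{-s}$ for $s\le1$ and $n^{-(2s+1)/3}$ for $s\ge1$. Dropping either nonnegativity or unit mass lowers it by at least a power of $n$.

We also allow $d-1$ bounded covariates, under the same conditions on the joint density. For all $s$, $d$ and $m\le n$ we find, up to constant factors, the least total variation error with which $n$ length biased observations can be turned into $m$ direct ones. For $s>1$ and $d>2s+1$ this error tends to zero if and only if $m=o(n^{(3d+4s+2)/(4d+2s+6)})$. This is polynomially fewer observations than can be produced uniformly over subfamilies of any fixed finite size.

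## 1 Introduction

When the chance of recording a unit is proportional to its size, a population density $f$ on $\mathbb R^+=[0,\infty)$ produces observations $X_1,\dots,X_n$ with density

$$g(x)=\mu^{-1}xf(x),\qquad \mu=\int_0^\infty xf(x)\,dx. \tag{1.1}$$

Cox[9] estimated the population distribution by giving $X_i$ a mass proportional to $1/X_i$. Kernel estimators of $f$ followed in Bhattacharyya *et al.*[4] and Jones[14]. Because symmetric kernels behave badly at the origin, Chaubey and Li[7] adapted the asymmetric kernels of Chaubey, Sen and Sen[8]. One of the estimators they recommend is

$$\tilde f_n^*(x)=\frac{(x+\varepsilon)^{-2}\sum_i q_v\big(X_i/(x+\varepsilon)\big)}{\sum_i X_i^{-1}Q_v(X_i/\varepsilon)}, \tag{1.2}$$

where $q_v$ is a density concentrated near one and $Q_v$ is its distribution function. The shift $\varepsilon$ fills the region where data are scarce with mass borrowed from the right. The denominator makes the estimator *bona fide*, that is, nonnegative with integral one. Their simulations favour this correction most clearly when $f(0)>0$. That case lies outside their normal limit theorems, whose assumption $E_g(X^{-2})<\infty$ forces $f(0)=0$ for continuous $f$.

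Their work raises the question of how much of the bias *any* bona fide estimator can remove. For direct data there is no quantitative obstacle. Exact unbiasedness is impossible (Rosenblatt[17]), but for fixed $n$ a narrow kernel makes the bias as small as we please. Lower bounds on bias then require a restriction such as a bound on the variance (Derumigny and Schmidt-Hieber[10]).

For length biased data there is a floor, whatever the variance. The interval $[0,1/n]$ has to be filled by extrapolation, which suggests a bias of order $n^{-s}$ for a density of smoothness $s$ that is positive near the origin. We show that this is right for $s\le1$ and wrong for every $s>1$, where the order is $n^{-(2s+1)/3}$. Extrapolation of higher order needs negative weights, and a bona fide estimator can realize these only to a limited extent.

The expectation of a bona fide estimator is the density of a point drawn from it. Its integrated bias therefore measures how well one direct observation can be imitated. Our main theorem solves the same problem for $m$ direct observations, with covariates allowed. It gives the order of the deficiency, in the sense of Le Cam[15], of the length biased sample with respect to a direct one.

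Several lines of work are related. Drawing from Cox's estimator is importance resampling, whose error is $O(1/n)$ when the weights have finite variance (Agapiou *et al.*[1]). Block and Polyanskiy[5] and Shin, Pang and Jun[18] study approximate rejection sampling without bounded weights. These methods return one of the observed points. In our setting no such rule has error of smaller order than $1/n$: the interval $[0,\alpha/n]$ has population mass of order $\alpha/n$, and contains an observation with probability $O(\alpha^2/n)$.

Bayarri and DeGroot[3] compare biased and direct samples in parametric families. Efromovich[11] finds the equivalent direct sample size for mean integrated squared error, when the biasing function is bounded away from zero. Axelrod *et al.*[2] study the enlargement of a direct sample.

Our construction takes the shift from [7] and [8]. It estimates acceptance probabilities by bounded polynomials in independent observations, an idea from the literature on Bernoulli factories and nonnegative unbiased estimation (Nacu and Peres[16], Jacob and Thiery[13]). Our lower bound compares Bayes risks under random perturbations of small cells, as in the nonequivalence proof of Brown and Zhang[6].

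Section 2 gives the construction and the main theorems. Section 3 compares them with what can be achieved under weaker requirements. The proofs are in the appendix.

## 2 Preliminary Notions and New Density Estimators

An observation is a point $x=(x_1,\dots,x_d)$ of $\mathcal X=\mathbb R^+\times[0,1]^{d-1}$. The first coordinate is the length and the others are covariates. The data are independent with density $g=x_1f/\mu$, where $\mu=\int x_1f$. Model (1.1) is the case $d=1$.

For $s>0$, let $\|u\|_s$ be the largest of the supremum norms on $\mathcal X$ of the derivatives of $u$ of orders $0,\dots,\lceil s\rceil-1$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of highest order. Fix $L\ge3$. Let $\mathcal F$ be the class of densities such that

**A.** $\|f\|_s\le L$;

**B.** $f\ge1/L$ on $[0,1]^d$;

**C.** $\mu\le L$.

The exponential density $f_0(x)=e^{-x_1}$ is a member. Estimators may depend on $s,d,L$. So may the positive constants $c,C$ and those implied by $\asymp$ and $O(\cdot)$. We write $\|\cdot\|_{L_p}$ for the norm of $L_p(\mathcal X)$, TV for total variation distance, and

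$$\psi(\lambda)=\min(\lambda,\sqrt\lambda).$$

For $1/\omega$ an integer, let $\Pi_\omega$ spread the mass of a measure uniformly within each cube of the grid of side $\omega$. This map is a contraction in every $L_p$, and

$$\sup_{f\in\mathcal F}\|\Pi_\omega f-f\|_{L_p}\le C\omega^{\min(s,1)/2},\qquad1\le p\le\infty. \tag{2.1}$$

For $p=\infty$ this follows from A. For $p=1$, splitting the integral at an integer $x_1=T$ gives the bound $CT\omega^{\min(s,1)}+2L/T$, which we optimize. The other cases follow by interpolation.

Any randomized rule that returns a point now yields a bona fide estimator: apply $\Pi_\omega$ to the conditional law of that point given the data.

### 2.1 A Density Estimator Based on Shifted Observations

We describe a rule that returns $m$ points. For small $\varepsilon>0$, let $\mathcal S=\{\varepsilon<x_1\le2\varepsilon\}$. Let $\pi(x)$ equal $0$ for $x_1\le\varepsilon$, equal $3$ on $\mathcal S$, and equal $1$ for $x_1>2\varepsilon$. Put $f_\varepsilon=\pi f/\int\pi f$. For $y\in\mathcal S$ write

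$$y^-=(y_1-\varepsilon,y_2,\dots,y_d),\qquad \rho(y)=f(y^-)/f(y).$$

The following *ideal rule* acts on a proposal $Y\sim f_\varepsilon$. If $Y\notin\mathcal S$, keep it. If $Y\in\mathcal S$, keep it with probability $1/3$, move it to $Y^-$ with probability $\rho(Y)/3$, and otherwise discard it. The surviving point has sub-density $f/\int\pi f$ on all of $\mathcal X$, so the survivors are exact draws from $f$.

The next two lemmas supply the proposals and a substitute for $\rho$. Both hold uniformly over $f\in\mathcal F$, with rules that do not depend on $f$.

**Lemma 2.1** *Let $k\ge1$ be an integer and let $\varepsilon$ be sufficiently small. From $\lceil12kL/\varepsilon\rceil$ length biased observations one can generate a point whose law is within $C_k\varepsilon^{k/2}$ of $f_\varepsilon$ in total variation.*

**Lemma 2.2** *Let $s>1$ and $\ell=2\lceil s\rceil+1$. There is a constant $C_1\ge2$ with the following property. Let $W=[0,h]\times W'\subset[0,1]^d$ be a cube of side $h\ge C_1\varepsilon$, and let $y\in W\cap\mathcal S$. From $\ell$ independent draws from $g$ conditioned on $W$, one can compute $\hat\rho\in[1/2,3/2]$ such that*

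$$|E\hat\rho-\rho(y)|\le C\varepsilon\,(b^{s-1}+h^{2s-1}),\qquad b=(C_1\varepsilon h^{d+1})^{1/(d+2)}. \tag{2.2}$$

The scale $b$ may be much smaller than $h$. The leading error is then governed by a window that usually contains none of the $\ell$ draws.

Put $\tau=m/n$ and $\varepsilon=52k^2L\tau$. Here $k$, and $C_2\ge C_1$ below, are large constants fixed in Section 4.3. The rule is needed only for small $\varepsilon$, and has three steps.

1. Apply Lemma 2.1 to disjoint batches to obtain $M=2km$ proposals $Y_1,\dots,Y_M$. This uses at most $n/2$ observations.

2. If $s\le1$, put $\hat\rho_i=1$ for all $i$. If $s>1$, let $h_0$ be the smallest power of $1/2$ that is at least $\max(C_2\varepsilon,n^{-1/(d+1)})$. For each level $j\ge0$ with $h_j=2^jh_0\le1$, reserve a fresh block of $\lfloor2^{-j-2}n\rfloor$ observations.

   The boxes of level $j$ are the dyadic cubes $[0,h_j]\times W'$. Call such a box *rich* if it contains at least $\ell$ observations of block $j$ for each proposal that lies both in the box and in $\mathcal S$. Each $Y_i\in\mathcal S$ receives $\ell$ observations of its own, in order of their indices, from the smallest rich box that contains it. Compute $\hat\rho_i$ from them by Lemma 2.2. If there is no such box, put $\hat\rho_i=1$.

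3. Apply the ideal rule with $\hat\rho_i$ in place of $\rho(Y_i)$, and return the first $m$ survivors. If there are too few, return $Y_1,\dots,Y_m$.

With $m=1$, followed by $\Pi_\omega$, this rule attains the order in the following theorem.

**Theorem 2.1** *Let $\mathcal F$ be defined by conditions A–C, and put*

$$\kappa=\min\Big(s,\ \frac{2s+d}{d+2}\Big).$$

*Then for all $n\ge1$ and $1\le p\le\infty$,*

$$\inf_{\hat f}\ \sup_{f\in\mathcal F}\|E\hat f-f\|_{L_p}\asymp n^{-\kappa-1/p},$$

*where the infimum is over all bona fide estimators. The lower bound remains true when the norm is taken only over $\{x_1\le1/n\}$.*

**Remark 1:** For $d=1$ and $s=2$, the least boundary bias has order $n^{-5/3}$ and the least integrated bias has order $n^{-8/3}$. The lower bounds cover (1.2) with any kernel and any data-driven parameters. The estimator that attains them is built for bias alone. It uses a very fine grid, and we make no claim about its mean integrated squared error.

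**Remark 2:** Here is an informal reason for the exponent when $d=1$. Estimating the slope of $f$ from a window of width $a$, and extrapolating over a distance $\tau$, gives an error $\tau a^{s-1}$. It needs a negative relative weight of size $\tau/a$. The window contains an observation with probability about $na^2$, and that observation can at most reduce the estimate to zero. Hence $\tau/a\lesssim na^2$. With $\tau=1/n$ this gives $a\gtrsim n^{-2/3}$.

### 2.2 Estimators of the Joint Density of Several Direct Observations

Define

$$B(m,n)=\inf_{\hat f^{(m)}}\ \sup_{f\in\mathcal F}\ \frac12\int_{\mathcal X^m}\big|E\hat f^{(m)}-f^{\otimes m}\big|, \tag{2.3}$$

where $\hat f^{(m)}$ ranges over the bona fide estimators on $\mathcal X^m$ based on $n$ length biased observations. By (2.1), the infimum is unchanged if all randomized rules returning $m$ points are allowed. Thus $B(m,n)$ is Le Cam's deficiency.

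**Theorem 2.2** *Let $\mathcal F$ be defined by conditions A–C. For $1\le m\le n$ put*

$$\tau=\frac mn,\qquad a=\max\Big\{\tau,\Big(\frac\tau n\Big)^{1/(d+2)}\Big\},\qquad \beta=\begin{cases}\tau^s,&s\le1,\\ \tau a^{s-1},&s>1.\end{cases}$$

*Then*

$$B(m,n)\asymp\min\{1,\ \beta\,\psi(m\tau)\}. \tag{2.4}$$

For example, when $d=1$ and $s\ge1$,

$$B(m,n)\asymp\begin{cases}m^{(s+8)/3}\,n^{-(2s+4)/3},&m\le\sqrt n,\\ \min\{1,\ m^{s+1}n^{-s-1/2}\},&m\ge\sqrt n.\end{cases}$$

**Corollary 2.1** *Under conditions A–C, let $m=m_n\le n$. Then $B(m,n)\to0$ if and only if $m=o(n^\gamma)$, where*

$$\gamma=\begin{cases}\dfrac{2s+1}{2s+2},& s\le1\ \text{ or }\ d\le2s+1,\\[3mm] \dfrac{3d+4s+2}{4d+2s+6},& s>1\ \text{ and }\ d>2s+1.\end{cases}$$

**Remark 3:** Chaubey and Li[7] carry estimators over from direct data one at a time. For $m=o(n^\gamma)$, our rule carries over every procedure at once, including its tuning, and changes the risk for any bounded loss by $o(1)$ uniformly on $\mathcal F$. For one particular loss, a specially designed estimator may use the data more efficiently. When $d=1$, the first value of $\gamma$ is the one that equates the direct pointwise rate $m^{-s/(2s+1)}$ with $n^{-s/(2s+2)}$, the rate found by Gaïffas[12] in regression at a simple zero of the design density.

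## 3 Comparisons

### 3.1 Estimators That Are Not Bona Fide

The floor in Theorem 2.1 needs both constraints.

**Proposition 3.1** *Under conditions A–C the following hold, uniformly over $f\in\mathcal F$ and $1\le p\le\infty$.*

*(a) There is a signed estimator with integral one such that $\|E\hat f-f\|_{L_p}\le Ce^{-cn}$.*

*(b) For every $0<\nu<s+1$ there is a nonnegative estimator such that $\|E\hat f-f\|_{L_p}\le C_\nu n^{-\nu}$.*

For $s>1$ we have $\kappa<s$. Insisting on unit mass, as in (1.2), then raises the least bias of nonnegative estimators by a power of $n$ in every $L_p$ norm.

### 3.2 Finite Families of Densities

For a finite set $\mathcal G\subset\mathcal F$, define $B_{\mathcal G}(m,n)$ by (2.3) with $\mathcal G$ in place of $\mathcal F$.

**Proposition 3.2** *For every finite $\mathcal G\subset\mathcal F$,*

$$B_{\mathcal G}(m,n)^2\le Cm\Big(\frac{1+\log|\mathcal G|}{n}\Big)^{(2s+1)/(2s+2)}.$$

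Let $s>1$, $d>2s+1$ and $m=\lfloor n^{\gamma'}\rfloor$ with $\gamma<\gamma'<(2s+1)/(2s+2)$. For some $\nu>0$, the length biased sample can asymptotically replace the direct one on every subfamily with at most $\exp(n^\nu)$ members. By Corollary 2.1 it cannot do so on $\mathcal F$. In particular, comparing the two samples on pairs of densities misses the second threshold.

Table 1 illustrates the exponents.

**Table 1: Exponents for $s=2$**

| $d$ | 1 | 2 | 5 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|
| Least boundary bias, $\kappa$ | 5/3 | 3/2 | 9/7 | 7/6 | 1 |
| Number of direct observations, $\gamma$ | 5/6 | 5/6 | 5/6 | 4/5 | 3/4 |

We have not determined the constants in (2.4), and we do not treat unknown $s$ or densities that vanish at the origin.

## 4 Appendix

Write $\Delta=\beta\psi(m\tau)$. Since $\beta\ge\tau^s$, we always have $\Delta\ge\tau^{s+1}\ge n^{-s-1}$.

### 4.1 Proof of Lemma 2.1

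**Proof:** Put $R=\lceil\varepsilon^{-1/2}\rceil$ and $N=kR$. Call $x$ *near* if $x_1\le R\varepsilon$, and *far* otherwise. Retain a near observation with probability $\varepsilon\pi(x)/(3x_1)$, and a far one with probability $R\varepsilon\pi(x)/(3x_1)$. Both numbers are at most one. Each observation is retained with probability at least $R\varepsilon/(6L)$. Hence at least $N$ are retained, except with probability at most $e^{-N/4}\le C_k\varepsilon^{k/2}$.

The retained points are independent. Given that one is near, or far, it has the corresponding conditional law of $f_\varepsilon$. If $u$ is the probability that a retained point is near, then the $f_\varepsilon$-probability of the near region is

$$\theta=\frac{Ru}{1+(R-1)u}.$$

Since $\theta\le C\sqrt\varepsilon$, we have $Ru\le\theta/(1-\theta)\le C\sqrt\varepsilon$.

Let $J\sim\mathrm{Bin}(N,u)$ count the near points among the first $N$ retained. With $(z)_j$ denoting a falling factorial, set

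$$\Theta(J)=\sum_{j=1}^k(-1)^{j-1}R(R-1)^{j-1}\frac{(J)_j}{(N)_j}.$$

Since $E(J)_j=(N)_ju^j$, we have $|E\Theta(J)-\theta|\le(Ru)^{k+1}$.

For $J\le k$, the terms alternate in sign, do not increase in size, and start from $J/k\le1$. So $\Theta(J)\in[0,1]$, and also $\Theta(0)=0$. In this case return the first near point with probability $\Theta(J)$, and the first far point otherwise. If $J>k$, return any point.

For $J>k$ we have $1+|\Theta(J)|\le C_k(J)_{k+1}$, and $E(J)_{k+1}\le(kRu)^{k+1}$. The error from all these sources is therefore at most $C_k\varepsilon^{k/2}$. ∎

### 4.2 Proof of Lemma 2.2

**Proof:** Let $\lambda$ be the probability measure on $W$ proportional to $x_1\,dx$. A draw $Z$ has law $P\,d\lambda$, where $P=f/\int f\,d\lambda$. By A and B, $\|P\|_s\le L^2$, and on $W$ we have $P\ge L^{-2}$ and $P=1+O(h)$. Put $D=P(y^-)-P(y)$. Then $D=O(\varepsilon)$ and

$$\rho(y)=1+D/P(y).$$

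Note that $C_1\varepsilon\le b\le h$. For $r\in\{b,h\}$, choose a cube $W_r=[0,r]\times W_r'\subset W$ that contains $y$. It also contains $y^-$, and $\lambda(W_r)=(r/h)^{d+1}$. Let $K_r$ be the reproducing kernel of the polynomials of degree less than $s$ in $L_2(W_r,\lambda)$, extended by zero. Define

$$U_r=K_r(y,Z),\qquad D_r=K_r(y^-,Z)-K_r(y,Z).$$

After $W_r$ is rescaled to the unit cube, $K_r$ is $(h/r)^{d+1}$ times a fixed polynomial. Hence

$$|U_r|\le C(h/r)^{d+1},\qquad |D_r|\le C(\varepsilon/r)(h/r)^{d+1}. \tag{4.1}$$

The Taylor polynomial of $P$ at $y$ is reproduced exactly. Its remainder is $O(r^s)$ on $W_r$ and $O(\varepsilon^s)$ at $y^-$. Therefore

$$EU_r=P(y)+O(r^s),\qquad ED_r=D+O(\varepsilon r^{s-1}). \tag{4.2}$$

From independent copies $U_h^{(i)}$ form

$$V=\sum_{j=0}^{\lceil s\rceil-1}\ \prod_{i=1}^j\big(1-U_h^{(i)}\big),\qquad v=EV.$$

Then $|V|\le C$ and $1-vEU_h=(1-EU_h)^{\lceil s\rceil}=O(h^s)$. By (4.2), the number $z=1-vP(y)$ is $O(h^s)$.

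Let $V'$ be a copy of $V$. Compute $D_b,D_h,U_b,V,V'$ from disjoint draws, $\ell$ in all, and set

$$\hat\rho=1+D_bV+D_hV(1-U_bV'). \tag{4.3}$$

The last term is a Newton correction for the reciprocal of $P(y)$. By (4.1), with $C$ independent of $C_1$,

$$|\hat\rho-1|\le C\varepsilon h^{d+1}/b^{d+2}=C/C_1.$$

This is at most $1/2$ when $C_1$ is large. By independence and (4.2),

$$\begin{aligned}E\hat\rho-1&=v\{D+O(\varepsilon b^{s-1})\}+v\{D+O(\varepsilon h^{s-1})\}\{z+O(b^s)\}\\&=vD(1+z)+O(\varepsilon b^{s-1}+\varepsilon h^{2s-1}).\end{aligned}$$

Finally, $vD(1+z)=(1-z^2)D/P(y)$ and $Dz^2=O(\varepsilon h^{2s})$. This proves (2.2). ∎

### 4.3 Proof of the Upper Bound in Theorem 2.2

**Proof:** Since $B\le1$ and $\Delta\ge n^{-s-1}$, we may assume that $\Delta\le1$ and that $n$ is large. Then

$$\tau\le n^{-1/(2s+2)}.$$

Indeed, either $n\tau^2=m\tau\le1$, or $1\ge\Delta^2\ge n\tau^{2s+2}$.

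Put $A_1=2(s+1)/\min(s,1)$ and $A_2=s+1+dA_1$. Fix an integer $k\ge(4s+4)(A_2+1)$. Replacing the proposals by independent exact draws from $f_\varepsilon$ costs at most $CM\varepsilon^{k/2}=O(n^{-A_2})$ in total variation. We make this replacement.

Fewer than $m$ proposals survive only if at least $km$ of them lie in $\mathcal S$. That event has probability at most $2^{2km}(C\varepsilon)^{km}=O(n^{-A_2})$. So the output of the ideal rule is within $O(n^{-A_2})$ of $f^{\otimes m}$.

It remains to compare the actual rule with the ideal one. Let $\mathcal H$ be the $\sigma$-field generated by the proposals and, for each observation in each block, by the box of that level in which it falls, if any. The allocation in step 2 is $\mathcal H$-measurable. Given $\mathcal H$, the allocated observations are independent, and each has law $g$ conditioned on its box. The $\hat\rho_i$ are therefore conditionally independent.

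For $Y_i\in\mathcal S$ put $\xi_i=E(\hat\rho_i\mid\mathcal H)-\rho(Y_i)$, and otherwise put $\xi_i=0$. We claim that

$$E(\xi_i^2\mid Y_i)\le C\beta^2. \tag{4.4}$$

For $s\le1$ this follows at once from A and B.

Let $s>1$, and put $\lambda_j=2^{-j}nh_j^{d+1}$, so that $\lambda_j\ge2^{jd}$. Condition on $Y_i\in\mathcal S$ and consider its box of level $j$. The number of observations of block $j$ in this box is binomial with mean at least $c\lambda_j$. Rounding the block size is harmless because $2^j\le\sqrt n$. The number of other proposals in the box and in $\mathcal S$ is binomial with mean at most

$$CM\varepsilon h_j^{d-1}\le Cn\varepsilon^2h_j^{d-1}\le C\lambda_j/C_2^2.$$

Fix $C_2$ large. Chernoff's bounds show that the box fails to be rich with probability at most $Ce^{-c\lambda_j}\le Ce^{-c2^j}$.

At level zero, the scale $b$ of (2.2) satisfies $b\asymp a$. Also $h_0^2\le Ca$, because $a\ge\max(\tau,n^{-2/(d+2)})$. Thus (2.2) gives $|\xi_i|\le C4^{sj}\beta$ when level $j$ is used. If no box is rich, then $|\xi_i|\le C\varepsilon$. The top level has side one, so the same bound holds in that case with $j$ one above the top level. Consequently

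$$E(\xi_i^2\mid Y_i)\le C\beta^2\Big(1+\sum_{j\ge1}16^{sj}e^{-c2^{j-1}}\Big),$$

which proves (4.4).

Given $\mathcal H$, both rules make independent decisions. For $Y_i\in\mathcal S$, each of the three possible decisions has probability at least $1/6$ under either rule, and the probabilities differ by at most $|\xi_i|/3$. Subadditivity of total variation and of squared Hellinger distance bounds the conditional distance between the two outputs by

$$C\min\Big\{\sum_i|\xi_i|,\ \Big(\sum_i\xi_i^2\Big)^{1/2}\Big\}.$$

Now $\Pr(Y_i\in\mathcal S)\le C\varepsilon$. By (4.4) and Jensen's inequality, the expectation of this bound is at most $C\beta\psi(M\varepsilon)\le C\Delta$. ∎

### 4.4 Proof of the Lower Bound in Theorem 2.2

**Proof:** Let $\hat Y$ be the $m$-tuple returned by any rule, and let $Y\sim f^{\otimes m}$. In both tuples, replace each point with $x_1>\tau$ by a blank. Let $\delta$ be the supremum over $\mathcal F$ of the total variation distance between the resulting laws. We prove the stronger statement

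$$\delta\ge c\min(1,\Delta). \tag{4.5}$$

It suffices to treat $n\ge n_0$. A rule for smaller $n$, with only its first point retained, is also a rule for $(m,n)=(1,n_0)$.

*Preliminaries.* There is $c_0\in(0,1/10]$ such that

$$f^u=f_0(1+u)/Z_u,\qquad Z_u=\int f_0(1+u),$$

belongs to $\mathcal F$ whenever $\|u\|_s\le c_0$. Let $\mathcal N$ be a Poisson process with intensity $2nx_1f_0(1+u)$. Except with probability $e^{-cn}$ it has at least $n$ points, and $n$ of them chosen at random form a length biased sample from $f^u$. We may therefore let the rule act on $\mathcal N$, provided we replace $\delta$ by $\delta'=\delta+e^{-cn}$. Since $\Delta\ge n^{-s-1}$, it is enough to prove (4.5) for $\delta'$.

We use the standard binomial bounds, valid for $q,\eta\in(0,1/2]$,

$$c\min\{1,\eta\psi(mq)\}\le\mathrm{TV}\big(\mathrm{Bin}(m,q),\mathrm{Bin}(m,(1-\eta)q)\big)\le C\eta\psi(mq). \tag{4.6}$$

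The upper bound follows from coupling and from the Hellinger distance. For the lower bound, monotonicity in $\eta$ lets us assume $\eta\psi(mq)\le1$. Take $j=\lfloor(m-1)(1-\eta)q\rfloor$ and integrate

$$\frac{d}{dz}\Pr\{\mathrm{Bin}(m,z)>j\}=m\Pr\{\mathrm{Bin}(m-1,z)=j\}$$

over $(1-\eta)q\le z\le q$. By Stirling's formula, the right side is at least $cm/\sqrt{1+mq}$ there.

Fix a smooth function $\phi$ with $0\le\phi\le1$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $t=\alpha\tau$, where $\alpha\le1/8$ is a small constant. Then $nt^2=\alpha mt$. Until $\alpha$ is fixed, the other constants do not depend on it.

*(a) The bound $c\min\{1,\tau^s\psi(m\tau)\}$.* Compare $u=0$ with $u=-\eta\phi(x_1/t)$, where $\eta=\min\{c_1t^s,1/\psi(mt)\}$ and $c_1$ is small enough that $\|u\|_s\le c_0$.

The perturbation multiplies the probability of $\{x_1\le t/2\}$ by a factor between $1-\eta$ and $1-\eta/2$. By (4.6), the two blanked direct samples are at distance at least $c\eta\psi(mt)$.

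The distance between two Poisson processes is at most the $L_1$ distance between their intensities, and at most the $L_2$ distance between the square roots of their intensities. Here it is therefore at most

$$C\eta\psi(nt^2)\le C\sqrt\alpha\,\eta\psi(mt).$$

No rule increases this distance, so $2\delta'\ge(c-C\sqrt\alpha)\eta\psi(mt)$. Fixing $\alpha$ small proves (4.5) when $s\le1$ or $a=\tau$.

*(b) The case $s>1$ and $a>\tau$.* Now $na^{d+2}=\tau$. Let $h$ be the reciprocal of an integer, with $h^{d+2}\le\alpha t/n\le(2h)^{d+2}$. Then

$$t\le h\le\alpha^{2/(d+2)}a,\qquad nh^{d+2}\le\alpha t,\qquad h^{d+2}\le t^2,\qquad mth^{d-1}\le\alpha. \tag{4.7}$$

The first inequality uses $\alpha\le1/8$. The bound $h^{d+2}\le t^2$ uses $\tau\ge1/n$. The last inequality follows from $m\tau a^{d-1}=(\tau/a)^3\le1$.

Cut $[0,1]^{d-1}$ into $N=h^{1-d}$ cubes of side $h$, with centres $(z_{j2},\dots,z_{jd})$. When $d=1$ there is a single cell. Define

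$$u_j(x)=\frac\eta t\,(x_1-t)\,\phi\Big(\frac{x_1}h\Big)\prod_{i=2}^d\phi\Big(\frac{2(x_i-z_{ji})}h\Big),\qquad \eta=\min\{c_1th^{s-1},(1+mt)^{-1/2}\}.$$

These are smooth bumps of width $h$ and amplitude at most $c_1h^s$, and their supports have disjoint interiors. For small $c_1$, any sum of them satisfies $\|u\|_s\le c_0$.

On the *hole*

$$H_j=\{x_1\le t/2,\ |x_i-z_{ji}|\le h/4\text{ for }i\ge2\}$$

we have $-\eta\le u_j\le-\eta/2$. The number $\zeta=\int f_0u_j$ does not depend on $j$. From the definition and (4.7),

$$u_j\ge-\eta\,I\{x_1<t\},\qquad n\int x_1f_0|u_j|\le C\alpha\eta,\qquad|\zeta|\sqrt N\le C\eta\sqrt h. \tag{4.8}$$

Take independent fair signs $\sigma_1,\dots,\sigma_N$, and let $u$ be the sum of the $u_j$ with $\sigma_j=-1$. Put $\bar Z=EZ_u$ and

$$\Lambda=\frac{mN}{\bar Z}\int_{H_1}f_0,\qquad T=8\sqrt{1+\Lambda}.$$

Then $c\,mt\le\Lambda\le mt$. For an $m$-tuple $y$, let $J(y)$ be the set of indices of the holes that it occupies. Let $\chi$ denote truncation to $[-T,T]$, and define

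$$\Psi(\sigma,y)=\frac1T\,\chi\Big(\sum_{j\in J(y)}\sigma_j\Big).$$

Since $|\Psi|\le1$ and $\Psi$ is unaffected by blanking,

$$E\Psi(\sigma,Y)\le E\Psi(\sigma,\hat Y)+2\delta'. \tag{4.9}$$

*The direct sample.* Given $\sigma$, each point falls in $H_j$ with probability

$$(1-\bar\eta\,I\{\sigma_j=-1\})\,Z_u^{-1}\int_{H_1}f_0,$$

where $\bar\eta\in[\eta/2,\eta]$ does not depend on $j$. Replace $Z_u$ by $\bar Z$. This changes the binomial law of the total number of points in the holes, but not their allocation given that total. By (4.6) and (4.8), it changes $E\Psi$ by at most

$$C\psi(mt)\,E|Z_u-\bar Z|\le C\sqrt h\,\eta\psi(mt).$$

After this replacement, the occupied holes can be generated as follows. Independently of $\sigma$, make $m$ trials, each of which puts a point in $H_j$ with probability $\Lambda/(mN)$ for every $j$. Mark each point with probability $\bar\eta$. Then delete the marked points in the holes with $\sigma_j=-1$.

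Let $G$ be the number of points before deletion, and $G'$ the number marked. Let $2v$ be the number of nonempty holes in which all points are marked. Each such hole contributes $(1+\sigma_j)/2$ to the sum in $\Psi$, and every other nonempty hole contributes $\sigma_j$. The sum is therefore $S+v$, where, given the trials and marks, $S$ is symmetric with variance at most $G$.

Counting the marked points that are alone in their holes, and using (4.7), gives

$$2Ev\ge\bar\eta\Lambda(1-\Lambda/N)\ge\bar\eta\Lambda/2.$$

Also $2v\le G'$ and $\bar\eta\Lambda\le\sqrt{1+\Lambda}$. Hence

$$E(v|S|)\le\tfrac12\bar\eta\,EG^{3/2}\le\tfrac12\bar\eta\Lambda\sqrt{1+\Lambda},$$

$$Ev^2\le\tfrac14\bar\eta\Lambda(1+\bar\eta\Lambda)\le\tfrac12\bar\eta\Lambda\sqrt{1+\Lambda}.$$

We have $\chi(S+v)-\chi(S)\ge v-v(|S|+v)/T$. Indeed, the left side equals $v$ when $|S|+v\le T$, and it is always nonnegative. Since $E\chi(S)=0$, it follows that $E\chi(S+v)\ge\bar\eta\Lambda/8$. Undoing the replacement,

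$$E\Psi(\sigma,Y)\ge(c-C\sqrt h)\,\eta\psi(mt). \tag{4.10}$$

*The length biased sample.* Given $\mathcal N$, the signs are independent of each other and of $\hat Y$. Let $n_j$ count the points of $\mathcal N$ that have $x_1<t$ and covariates in cell $j$. By (4.8), the posterior odds in favour of $\sigma_j=-1$ are

$$\mathcal L_j=\exp\Big(-2n\int x_1f_0u_j\Big)\prod_{x\in\mathcal N}(1+u_j(x))\ \ge\ 1-C\alpha\eta-\eta n_j.$$

Consequently

$$E(\sigma_j\mid\mathcal N)=\frac{1-\mathcal L_j}{1+\mathcal L_j}\le\eta(C\alpha+n_j). \tag{4.11}$$

This one-sided bound is the obstruction. A point with $x_1\ge t$ can only be evidence for $\sigma_j=-1$, and the absence of such points is weak evidence against it.

Conditionally on $\mathcal N$ and $\hat Y$, couple the $\sigma_j$ with independent fair signs $\sigma_j'$ so that $E(\sigma_j-\sigma_j')_+\le\eta(C\alpha+n_j)$. The function $\chi$ is odd, nondecreasing and 1-Lipschitz, and $\Psi\le1$. Therefore

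$$E\{\Psi(\sigma,\hat Y)\mid\mathcal N,\hat Y\}\le\min\Big\{1,\frac{C\alpha\eta|J(\hat Y)|}T\Big\}+\frac\eta T\sum_jn_j.$$

The first term lies in $[0,1]$, so replacing $\hat Y$ by $Y$ changes its expectation by at most $\delta'$. Moreover $E|J(Y)|\le Cmt$, $E\sum_jn_j\le Cnt^2=C\alpha mt$, and $mt/T\le C\psi(mt)$. Thus

$$E\Psi(\sigma,\hat Y)\le\delta'+C\alpha\,\eta\psi(mt). \tag{4.12}$$

Combining (4.9), (4.10) and (4.12),

$$3\delta'\ge(c-C\sqrt h-C\alpha)\,\eta\psi(mt).$$

Since $h\le\alpha^{2/(d+2)}$, we can fix $\alpha$ so small that the bracket is at least $c/2$. Then $t\asymp\tau$ and $h\asymp a$, so $\eta\psi(mt)\ge c\min(1,\Delta)$. This proves (4.5). ∎

### 4.5 Proof of Theorem 2.1

**Proof:** For $m=1$ we have $\tau=1/n$, $\beta=n^{-\kappa}$ and $\Delta=n^{-\kappa-1}$. Applying (4.5) to a point drawn from $\hat f$ gives

$$\sup_{f\in\mathcal F}\int_{\{x_1\le1/n\}}|E\hat f-f|\ge cn^{-\kappa-1}.$$

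Hölder's inequality yields the lower bound for every $p$.

For the upper bound we may take $n$ large, since $\hat f=f_0$ serves for bounded $n$. Use the notation of Section 4.3, with exact proposals. Now $M=2k$ is bounded, so the proof of (4.4) also gives $E(|\xi_i|\mid Y_1,\dots,Y_M)\le C\beta$.

Given $\mathcal H$, couple the actual and ideal rules so that their $i$th decisions differ with probability at most $|\xi_i|$. Each output is a proposal or a shifted proposal. For a Borel set $U$, the probabilities that the two outputs lie in $U$ therefore differ by at most

$$C\beta\sum_{i,l}\Pr\big\{Y_i\in\mathcal S,\text{ and either }Y_l\in U\text{ or }(Y_l\in\mathcal S,\ Y_l^-\in U)\big\}\le C\beta\int_U\big(I\{x_1\le2\varepsilon\}+\varepsilon f\big).$$

Now restore the errors of size $O(n^{-A_2})$ from Section 4.3. The law of the actual output is $(f+f_1)\,dx+\nu_1$, where $\|f_1\|_{L_p}\le C\beta\varepsilon^{1/p}$ and $\nu_1$ is a signed measure of total variation $O(n^{-A_2})$.

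Apply $\Pi_\omega$ with $1/\omega=\lceil n^{A_1}\rceil$. By (2.1), the resulting estimator satisfies

$$\|E\hat f-f\|_{L_p}\le Cn^{-s-1}+C\beta\varepsilon^{1/p}+C\omega^{-d}n^{-A_2}\le Cn^{-\kappa-1/p}.\qquad∎$$

### 4.6 Proof of Corollary 2.1

**Proof:** Along any subsequence with $m\tau\le1$ we have $\tau\le n^{-1/2}$, and so $\beta\to0$. Hence $\Delta\to0$ if and only if $\beta^2m\tau\to0$.

For $s\le1$, this quantity equals $m^{2s+2}/n^{2s+1}$. For $s>1$ it equals

$$\max\Big\{\frac{m^{2s+2}}{n^{2s+1}},\ \frac{m^{4+z}}{n^{3+2z}}\Big\},\qquad z=\frac{2s-2}{d+2}.$$

Finally, $(3+2z)/(4+z)=(3d+4s+2)/(4d+2s+6)$. For $s>1$, this is less than $(2s+1)/(2s+2)$ exactly when $d>2s+1$. ∎

### 4.7 Proof of Proposition 3.1

**Proof:** Let $W_i$ be the cube of the grid of side $\omega$ that contains $X_i$. Put $\varphi_i=I_{W_i}/\int_{W_i}x_1\,dx$. On each cube, $\bar\varphi=E\varphi_i$ is a weighted average of $f/\mu$. As in (2.1), $\bar\varphi\to f/\mu$ in $L_1$ and in $L_\infty$ as $\omega\to0$, uniformly on $\mathcal F$. For each $n$ we choose $\omega$ so that both errors are at most $e^{-n}$. We may take $n$ large. Put $v=1/(4L)$, and note that $1/L\le1/\mu\le2L$.

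(a) Let $S_i=\int\varphi_i$ and $z=ES_i$. Set

$$\hat f=\sum_{i=1}^nv\varphi_i\prod_{l<i}(1-vS_l)+f_0\prod_{l\le n}(1-vS_l).$$

The integral of $\hat f$ telescopes to one. Its expectation is $\bar\varphi/z+(1-vz)^n(f_0-\bar\varphi/z)$, which proves (a).

(b) Put $t=n^{-\nu/(s+1)}$. Choose a bounded function $K$, supported on $[1,2]$, such that $\int KP=\int_0^1P$ for all polynomials $P$ of degree less than $s$. Let

$$w(x)=x_1^{-1}\big(I\{x_1>t\}+K(x_1/t)\big).$$

Taylor's formula gives $Ew(X)=1/\mu+O(t^{s+1})$. Also $|w|\le C/t$ and $Ew(X)^2\le C/t$.

Divide the first $n-1$ observations into $N=\lceil\log^2n\rceil$ equal batches, discarding any remainder. Let $S_l$ now be the mean of $w$ over batch $l$, truncated to $[0,4L]$. By Bernstein's inequality, truncation changes the expectation by less than any power of $1/n$. Thus $z=ES_l=1/\mu+O(n^{-\nu})$.

The statistic

$$\hat\mu=v\sum_{i=1}^N\prod_{l<i}(1-vS_l)$$

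is nonnegative, and $E\hat\mu=\{1-(1-vz)^N\}/z=\mu+O(n^{-\nu})$. Since it is independent of $X_n$, the estimator $\hat f=\hat\mu\,\varphi_n$ has the required bias. ∎

### 4.8 Proof of Proposition 3.2

**Proof:** Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Let $f,f'\in\mathcal F$ have means $\mu,\mu'$ and length biased versions $g,g'$. Put $u=\sqrt{f/\mu}-\sqrt{f'/\mu'}$. Then $H^2(g,g')=\int x_1u^2$. Normalizing the two square roots in $L_2$ gives $H^2(f,f')\le C\int u^2$.

By A and B, $u$ has bounded Hölder norm on $[0,1]^d$. For $t\le1/2$, approximate $u$ on $0\le x_1\le2t$ by its Taylor polynomial in $x_1$. Polynomials of this fixed degree satisfy $\int_0^tP^2\le C\int_t^{2t}P^2$. It follows that

$$H^2(f,f')\le C\int_{\{x_1>t\}}u^2+Ct^{2s+1}\le Ct^{-1}H^2(g,g')+Ct^{2s+1}. \tag{4.13}$$

Let $\tilde f$ maximize the length biased likelihood over $\mathcal G$, and let $\tilde g$ be its length biased version. Markov's inequality for the square root of the likelihood ratio gives

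$$\Pr\{nH^2(\tilde g,g)>z\}\le|\mathcal G|e^{-z/2}.$$

Hence $EH^2(\tilde g,g)\le2\lambda$, where $\lambda=(1+\log|\mathcal G|)/n$. We may assume $\lambda\le1$, since the claim is trivial otherwise. Taking $t=\frac12\lambda^{1/(2s+2)}$ in (4.13) gives

$$EH^2(\tilde f,f)\le C\lambda^{(2s+1)/(2s+2)}.$$

The bona fide estimator $\tilde f^{\otimes m}$ has error at most $\{mEH^2(\tilde f,f)\}^{1/2}$ in (2.3), which proves the result. ∎
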